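# FINDING THE PENETRATION DEPTH OF TWO POLYTOPES FASTER THAN BY FACET ENUMERATION: ODD DIMENSIONS AND POLYNOMIALLY BOUNDED INTEGER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract** When two polytopes overlap, the dual of the nearest-pair problem asks for their penetration depth and is no longer convex. For $N$ points in a fixed odd dimension $n\ge3$, it can be solved by enumerating the $O(N^{(n+1)/2})$ facets of a lifted polytope. We give an exact randomized algorithm with expected time $O(N^{(n+1)/2-\delta})$ for integer coordinates bounded by $N^\mu$, where $\delta>0$ depends on $n$ and $\mu$. For such data the same bound holds for the width and the largest empty ball. In particular, a largest empty ball in $\mathbf R^3$ is found in truly subquadratic time. The algorithm rests on a structure theorem for polytopes of even dimension with such coordinates.

## 1. Introduction

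Fujishige and Zhan [8] find a nearest pair of points in the convex hulls $\mathrm C(Q)$ and $\mathrm C(R)$ of finite sets $Q,R\subset\mathbf R^n$ by solving the dual problem

$$\text{Maximize } g(d)=\min\{d^{\mathsf T}(q-r)\mid q\in Q,\ r\in R\}\quad\text{subject to }\|d\|=1. \tag{1.1}$$

Their aim is to avoid forming the vector difference of the polytopes. Their method needs a separating hyperplane. If there is none, their lifting to $\mathbf R^{n+1}$ shows that the distance is zero but does not solve (1.1). The optimal value is then minus the *penetration depth*, the length of a shortest translation that makes the polytopes separable.

With $R$ replaced by $-R$, the same lifting gives a polytope with at most $N=|Q|+|R|$ vertices, one of whose facets solves (1.1). Enumerating the facets takes $O(N^{(n+1)/2})$ time for odd $n\geq3$ [5]. For $n=3$, expected time $O(N^{3/2+\varepsilon})$ was obtained by Agarwal and Sharir [3] for the width and by Agarwal et al. [2] for the penetration depth. Approximation algorithms for the width are known in every fixed dimension [4]. To the best of our knowledge, no exact algorithm improves the exponent of enumeration for odd $n\ge5$.

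The largest empty ball leads to the same enumeration. Here we know of no improvement even on the exponent $2$ in $\mathbf R^3$, although another problem on the Delaunay triangulation in $\mathbf R^3$, the minimum spanning tree, has very recently been solved in near-linear time [18].

In this paper we lower all these exponents for polynomially bounded integer data. The reason is structural. Most facets of a cyclic polytope in $\mathbf R^{2k}$ consist of $k$ pairs of consecutive vertices. We prove that every polytope in $\mathbf R^{2k}$ with such coordinates and with vertices in general position behaves similarly: apart from $O(N^{k-\delta})$ exceptions, its facets are perfect matchings in one sparse graph. The exceptions can be listed, and the other facets can be examined in batches.

Section 2 states the main theorem and collects the tools. Section 3 proves the structure theorem, Section 4 gives the algorithm and its validity, and Section 5 returns to (1.1).

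## 2. Preliminaries

Throughout, $k\ge2$ and $\mu\ge1$ are fixed and $N$ is large. Time is the number of arithmetic operations and comparisons. Points of $\mathbf R^{2k}$ are in *general position* if no $2k+1$ of them lie on a hyperplane.

**Theorem 2.1:** *There is $\delta=\delta(k,\mu)>0$ such that each of the following problems is solved by a randomized algorithm that is always correct and takes expected time $O(N^{k-\delta})$, provided all data are integers of absolute value at most $N^\mu$.*

(1) *Maximize a convex quadratic function $\varphi$ over a full-dimensional polytope $P\subset\mathbf R^{2k}$ given by $N$ inequalities.*

(2) *Count the facets of the convex hull of $N$ points in general position in $\mathbf R^{2k}$.*

We use the following known facts, in fixed dimensions. For (F1)–(F3) see [7], [11].

**(F1)** A $d$-polytope with at most $N$ vertices, or at most $N$ facets, has $O(N^{\lfloor d/2\rfloor})$ faces. A simple polytope with $f$ vertices has a triangulation into $O(f)$ simplices without new vertices. In a simplicial $2k$-polytope with at most $N$ vertices, one vertex lies in $O(N^{k-1})$ facets and three vertices lie in $O(N^{k-2})$ common facets.

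**(F2)** For $r\geq2$, a finite point set $A$ has a subset $S$ of size $O(r\log r)$ such that every open halfspace missing $S$ contains at most $|A|/r$ points of $A$.

**(F3)** Every norm is within a constant factor of a Euclidean norm. The part of a convex body $K$ in a slab whose width is $s$ times that of $K$ in the same direction has volume $O(s)\operatorname{vol}K$.

**(F4)** (Grünbaum–Kalai–Sarkaria inequality; see [9], [1].) Any $f$ faces with $k$ vertices each of a simplicial $(2k-1)$-polytope contain together at least $f/(k+1)$ faces with $k-1$ vertices. For $k=2$ this follows from Euler's formula.

**(F5)** (van Kampen–Flores; see [12].) Under a continuous map from the join of $j+1$ three-point sets to $\mathbf R^{2j}$, two disjoint faces have intersecting images.

**(F6)** ([10].) For $N\le m\le N^k$, we can preprocess $N$ halfspaces of $\mathbf R^{2k}$ in time $O(m^{1+\varepsilon})$ so that a linear program over them and $O(1)$ additional constraints is solved in time $Nm^{-1/k}\log^{O(1)}N$. We call this a *query*.

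**(F7)** ([6], with the linearization of [17].) We can preprocess $m$ polynomials of bounded degree in boundedly many variables in time $m^{O(1)}$, so that the sign vector of a given point is located in a stored list in time $O(\log m)$.

**Lemma 2.2:** *For Theorem 2.1 it suffices to treat*

$$P=\{v\mid q^{\mathsf T}v\le1\ \ (q\in Q)\}, \tag{2.1}$$

*where $Q$ consists of $N$ integer points in general position with coordinates $N^{O(1)}$, and the origin is interior to $\mathrm C(Q)$.*

(Proof) For (2), move the centroid to the origin and multiply by $N$. The facets of $\mathrm C(Q)$ correspond to the vertices of $P$.

For (1), find an interior point by linear programming and move it to the origin. The constraints become $p_i^{\mathsf T}v\le1$. Round $p_i$ to a fine grid of mesh $N^{-O(1)}$ and add $\epsilon(i,i^2,\dots,i^{2k})$. Each orientation determinant is a polynomial in $\epsilon$ whose leading coefficient is a Vandermonde determinant. Hence some $\epsilon=N^{-O(1)}$ lies below all positive roots and gives general position. Scaling makes the points integral.

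An optimal vertex of the perturbed polytope, shrunk slightly, is a point of $P$ that is optimal up to any prescribed inverse polynomial. By convexity, at most $2k$ line searches lead from it to a vertex of $P$ without decreasing $\varphi$. Distinct values of $\varphi$ at vertices differ by at least $N^{-O(1)}$, so this vertex is optimal. □

From now on $P$ has the form (2.1), with $\mu$ enlarged. We identify a face of $P$ with the set of points whose constraints are tight on it. A vertex is thus a $2k$-set, namely a facet of $\mathrm C(Q)$. A *polygon* is a two-dimensional face. It is a $(2k-2)$-set, and each of its edges is *labelled* by one more point. We fix a linear *height* function taking distinct values at the vertices.

**Lemma 2.3:** *In a simplicial $2j$-polytope with at most $N$ vertices, all but $O(N^{j-1})$ facets $F$ can be assigned distinct $j$-subsets $S(F)\subset F$.*

(Proof) This is the usual argument for the upper bound theorem. Suppose a vertex of the polar polytope has $i$ descending edges. It is the lowest vertex of the face given by the $i$ points that leave along these edges, and the highest vertex of the face given by its other $2j-i$ points. Thus only $O(N^{j-1})$ vertices have $i\ne j$. For $i=j$ use the first set. □

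## 3. The Structure of the Facets

A *record* $(x,y,z,h)$ consists of a tuple $x=(x_1,\dots,x_{k-1})$ of points of $Q$, two further points $y,z\in Q$ called its *partners*, and a nonzero affine function $h$. The $k+1$ points are distinct, and $h$ vanishes at $2k$ points of $Q$ including them.

**Lemma 3.1:** *For every $\gamma\in(0,1)$ there is $\delta>0$ with the following property for large $N$. Let $Q\subset\mathbf R^{2k}$ consist of at most $N$ integer points in general position with coordinates bounded by $N^\mu$. Let $T$ be a family of records such that*

(i) *records with the same $x$ have disjoint pairs of partners,*

(ii) *each pair of partners occurs in at most $N^{k-1-\gamma}$ records,*

(iii) *each $h$ is negative at no more than $N^\delta$ points of $Q$.*

*Then $|T|\le N^{k-\delta}$.*

(Proof) Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\delta\to0$. Asymptotic notation refers to this sequence. A fraction is *negligible* if it is at most $N^{-c}$ for a constant $c>0$. We repeatedly replace $T$ by a subfamily and keep its name. Parts (a)–(d) make $h$ depend almost only on $x$. Parts (e) and (f) produce a cyclic order in which partners are nearly consecutive, contrary to (ii).

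First keep each point with probability $N^{-\delta}/2$, as in [7]. Keep a record if all zeros of $h$ are kept and no point with $h<0$ is kept. We may thus assume that every $h$ is nonnegative on $Q$ and that $|T|\ge N^{k-\omega}$, where $(\log N)^{-1/2}\le\omega\to0$.

Let $\mathcal H$ be the $(2k+1)$-dimensional space of affine functions. We regard points as linear functionals on $\mathcal H$. Scale each $h$ so that $h(o)=1$, where $o$ is the centroid of $Q$. Let $K(T)$ be the convex hull of the functions of $T$, enlarged by a ball of radius $N^{-c_0}$ in the hyperplane $h(o)=1$. Here $c_0$ is so large that the enlargement changes values on $Q$ by less than the least positive value of any $h$. For every nonempty subfamily, $\operatorname{vol}K(T)$ lies between $N^{-c_1}$ and $N^{c_1}$, with $c_1=c_1(k,\mu)$.

Put

$$t=N^{-\theta},\qquad \eta_k=t^{6k+2},\qquad \eta_{i-1}=\eta_i^{9k/\kappa}\quad(i=k,\dots,1).$$

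We choose the constant $\kappa>0$ small, and then $\theta>0$ small, so that $\eta_0\ge N^{-1/4}$ and the bound on $|\Xi|$ in (3.5) below holds.

*(a) A first norm.* Let $A(T)$ be the set of points occurring as $x_i$, $y$ or $z$, and put $\lambda=\sqrt\omega$. In the spirit of the two-ends reduction of [16], pass to a nonempty subfamily maximizing

$$\frac{|T|}{|A(T)|^{k-\lambda}\,(\operatorname{vol}K(T))^{2\kappa\lambda}}. \tag{3.1}$$

Fix $A=A(T)$ and $K=K(T)$ from now on. Comparison with the original family gives $|T|\ge N^{\lambda-\omega-4c_1\kappa\lambda}|A|^{k-\lambda}$. Since $|T|\le|A|^k$ by (i),

$$|T|\ge N^{-o(1)}|A|^k,\qquad |A|\ge N^{1-4c_1\kappa-o(1)}.$$

Let $\|\cdot\|_{\rm I}$ be the norm with unit ball $\mathrm C(K\cup-K)$. For $a\in A$ put $\hat a(h)=h(a)/\max_{f\in K}|f(a)|$. This functional has norm 1. We claim that, after discarding at most half of the records, every $h$ satisfies

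$$|\{a\in A\mid \hat a(h)<s\}|\le s^\kappa|A|\qquad(s=t,\ \eta_0^{1/3},\dots,\eta_{k-1}^{1/3}). \tag{3.2}$$

Suppose a constant fraction of the records violates (3.2) for one $s$, and put $r=s^{-\kappa}$. Take an affinely spanning $S\subset A$ from (F2) with parameter $10kr$. By (F1), the cone of functions nonnegative on $S$ is triangulated into $O((r\log N)^k)$ simplicial cones. The *list* of such a cone consists of the points of $A$ at which some generator is nonpositive. It has at most $|A|/r$ points, and it contains the points of every record whose function lies in the cone.

Group the records by their cone and by the dyadic ranges of the coefficients of $h$ in the generators, zero being a range by itself. Since the data are polynomially bounded, there are $r^k\log^{O(1)}N$ groups. Some group has $|T|/(r^k\log^{O(1)}N)$ records and includes a violating function $h_0$. There is then a point $a$ outside the list with $0<\hat a(h_0)<s$, and $\hat a(h)\le2s$ for all $h$ in the group. The width of $K$ with respect to $\hat a$ is at least 1, so by (F3) the volume for this group is $O(s)\operatorname{vol}K$. Passing to the group multiplies (3.1) by at least $s^{-\kappa\lambda}/\log^{O(1)}N>1$. This contradiction proves the claim.

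*(b) Losing two dimensions at a time.* In this part we use a Euclidean norm equivalent to $\|\cdot\|_{\rm I}$. Let $\eta=\eta_{i-1}$ and $\rho=\eta_i$, and suppose that all functions of $T$ are within $O(\eta)$ of a subspace $\Lambda$ of dimension $j\ge3$. Call $a\in A$ *wide* if the functions of $T$ vanishing at $a$ are not all within $\rho$ of one subspace of dimension $j-2$. We claim that the number of wide points is

$$O(\rho^{1-j}\eta^{\kappa/3}|A|)=O(\rho^k|A|). \tag{3.3}$$

Let $D\subset\Lambda$ be the convex hull of $0$ and the orthogonal projections of the functions. For a wide point $a$, choose greedily $j-1$ functions vanishing at $a$ whose projections span with $0$ a simplex $S_a$ of $(j-1)$-volume $\Omega(\rho^{j-1})$.

By (3.2) for one fixed function, we may ignore the points for which $\hat a|_\Lambda$ has norm smaller than a suitable constant times $\eta^{1/3}$. We have $\hat a\ge-O(\eta)$ on $D$ and $\hat a\le O(\eta)$ on $S_a$. So for the other points, $S_a$ is within $s=\sqrt\eta$ of the boundary of $D$ in $\Lambda$. This neighborhood of the boundary meets $O(s^{1-j})$ cubes of a grid of mesh $s$ in $\Lambda$. The outer part $S_a\setminus\frac12S_a$ meets $\Omega(\rho^{j-1}s^{1-j})$ of them.

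Fix a point of an outer part in a given cube. It is the projection of a nonnegative combination of functions of $T$, one of which, say $h$, has weight at least $1/(2j)$. If the cube also meets $S_b$, then $\hat b(h)=O(s)<\eta^{1/3}$. By (3.2), each cube therefore meets at most $\eta^{\kappa/3}|A|$ outer parts. Double counting gives (3.3).

Apply (3.3) for $i=1,\dots,k-1$, starting with $\Lambda=\mathcal H$. At stage $i$, discard the records with $x_i$ wide. Divide the other points into $\eta_i^{-O(1)}$ classes according to their subspaces, up to error $\eta_i$. Discard the records with $x_i$ in a class smaller than $\eta_i$ times the average. Then keep a class $X_i$ with the most records per point, and restrict $T$ to $x_i\in X_i$. By (i) the discarded fractions are negligible, so after stage $i$

$$|T|\ge N^{-o(1)}|X_1|\cdots|X_i|\,|A|^{k-i},$$

and all functions are within $O(\eta_i)$ of a subspace of dimension $2k+1-2i$.

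Apply (3.3) once more with $i=k$ and $j=3$, and discard the negligible fraction of records with a wide partner. The functions vanishing at a remaining partner are within $\eta_k$ of a line. As $h(o)=1$, they are within $O(\eta_k)$ of each other. Call the cubes of a grid of mesh $\eta_k$ in $\mathcal H$ *zones*. Then

$$\text{each point is a partner in only }O(1)\text{ zones.} \tag{3.4}$$

*(c) A second norm.* For each $i$ in turn, delete the points of $X_i$ that occur as $x_i$ in fewer than half the average number of records. Replace the remainder by a subset $X$ of at least $2k+1$ points maximizing $|X|/(\operatorname{vol}\mathrm C(X))^\kappa$, and restrict $T$ accordingly. This shrinks $X_i$ by a factor $N^{O(\kappa)+o(1)}$. With $\Xi=X_1\times\dots\times X_{k-1}$, our choice of $\kappa$ and $\theta$ gives

$$|T|\ge N^{-o(1)}|\Xi||A|,\qquad |\Xi|\ge N^{k-1-\gamma/2}. \tag{3.5}$$

At the cost of a polylogarithmic factor, assume $m_i/2<\max_{X_i}h\le m_i$ for all records, with fixed numbers $m_i$. The maximality of $X_i$ and (F3) give

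$$|\{p\in X_i\mid h(p)<tm_i\}|=O(t^\kappa|X_i|). \tag{3.6}$$

Let $\|f\|_{\rm II}$ be the maximum of $\|f\|_{\rm I}$ and all $|f(p)|/m_i$ with $p\in X_i$. The functions of $T$ have norm 1. Volumes now refer to a Euclidean norm equivalent to $\|\cdot\|_{\rm II}$.

*(d) Functions with the same $x$ are close.* Call $x$ *thick* if the functions of four records at $x$ span a parallelepiped of volume greater than $\eta_k$. A random subspace of codimension 3 meets their span in a random line. Hence it contains a nonzero nonnegative combination of them with probability $\Omega(\eta_k)$.

On the other hand, the functions in such a subspace that are nonnegative on $Q$ form a cone over a polytope of dimension at most $2k-3$. This cone has $O(N^{k-2})$ extreme rays, each vanishing at no more than $2k$ points. So there are $O(N^{k-2}/\eta_k)$ thick tuples, a negligible fraction of $\Xi$. Discard their records, and also those of tuples with fewer than $|T|/(2|\Xi|)$ records.

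Each remaining $x$ has $N^{-o(1)}|A|$ records with distinct partners. By (3.2), some three of them satisfy $\hat y_j(h_i)\ge t$ for $i\ne j$. The matrix $(\hat y_j(h_i))$ has zero diagonal, so its determinant is at least $2t^3$. For two functions $h,h'$ at $x$ we can therefore write

$$h-h'=\sum_{i=1}^3c_ih_i+e,\qquad \hat y_j(e)=0\ \ (j=1,2,3),\qquad c_i=O(t^{-3}\|h-h'\|_{\rm I}).$$

The volume spanned by $h_1,h_2,h_3,e$ is at most $2\eta_k$. Evaluating these four functions at $\hat y_1,\hat y_2,\hat y_3$ and at a norming functional of $e$ shows that it is $\Omega(t^3\|e\|_{\rm II})$. Hence

$$\|h-h'\|_{\rm II}=O(\eta_kt^{-3})=O(t^{6k-1})\quad\text{for records with the same }x\text{ and zone.} \tag{3.7}$$

By (3.4) and (3.5) we can restrict $T$ to one zone, with set of partners $B$, so that

$$|T|\ge N^{-o(1)}|\Xi||B|. \tag{3.8}$$

For each $x$ that still occurs, let $f_x$ be one of its functions.

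*(e) The functions $f_x$ span $2k-1$ dimensions.* Let $W\subset\mathcal H$ have dimension $2k-2$. We claim that fewer than $t^{\kappa/(2\cdot3^{k-1})}|\Xi|$ tuples $x$ admit $\tilde f_x\in W$ with $\|f_x-\tilde f_x\|_{\rm II}\le t^3$.

Suppose not, and draw three independent random points from each $X_i$. By Hölder's inequality, all $3^{k-1}$ resulting tuples admit $\tilde f_x$ with probability at least $t^{\kappa/2}$. By (3.6) we may also require that each of these $f_x$ is at least $tm_i$ at the two other points drawn from $X_i$, for every $i$.

Map the join of the $k-1$ triples linearly to $W^*$, sending a point $q$ drawn from $X_i$ to the functional $q/m_i$. Let $c$ be the average of the images of the vertices. If $p,p'$ lie in the images of disjoint maximal faces $x,x'$, then

$$|p(\tilde f_x)|\le t^3,\qquad t/2\le p'(\tilde f_x)\le2,\qquad t/2\le c(\tilde f_x)\le2,$$

and likewise with $x$ and $x'$ exchanged. In particular $p$ is not a multiple of $c$. Taking directions in $W^*/\mathbf Rc$ thus maps the join continuously to a sphere of dimension $2k-4$.

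Two disjoint faces have a common image point. For $k=2$ this is the pigeonhole principle. For $k\ge3$ the image misses a point of the sphere and (F5) applies. Extending the two faces to disjoint maximal ones, and exchanging them if necessary, we obtain $\alpha p=p'+bc$ with $\alpha>0$ and $b\ge0$. Evaluation at $\tilde f_x$ gives $\alpha t^3\ge(1+b)t/2$, and evaluation at $\tilde f_{x'}$ gives $\alpha t/2\le2(1+b)$. These are incompatible for $t<1/8$, which proves the claim.

It follows that $2k-1$ of the functions $f_x$ span volume $\Omega(t^{6k-3})$, except for a negligible fraction of $\Xi^{2k-1}$. Choose random unit functionals $\tau_1,\dots,\tau_{2k-1}$. For functions spanning that volume, the determinant of the values of the $\tau_j$ has absolute value below $t^{6k-2}$ with negligible probability. So we can fix the $\tau_j$ such that this happens only for a negligible fraction of $\Xi^{2k-1}$. Let $\Gamma$ be their span. We may assume that any two points of $Q$ have linearly independent images in the plane $\mathcal H^*/\Gamma$.

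Say that a nonzero $L\in\Gamma$ *splits* $x$ if $L(h)\ge0\ge L(h')$ for some functions $h,h'$ at $x$. Scale $L$ so that its largest coefficient in the $\tau_j$ has absolute value 1. Then (3.7) gives $L(f_x)=O(t^{6k-1})$. Any $2k-1$ tuples split by $L$ therefore have determinant $O(t^{6k-1})$. Consequently there is a negligible $\beta\ge N^{-\gamma}$ such that

$$\text{each nonzero }L\in\Gamma\text{ splits at most }\beta|\Xi|\text{ tuples.} \tag{3.9}$$

*(f) The cyclic order.* Order $B$ cyclically by direction in $\mathcal H^*/\Gamma$. The *arc* $I$ of a record consists of the points of $B$ in the closed angle, smaller than $\pi$, between $y$ and $z$. Let $B_x$ be the set of partners at $x$, and put $\sigma=\beta^{1/4}$. We count three kinds of records.

First consider those with $|I|\le8/\sigma$. They use at most $8|B|/\sigma$ pairs. By (ii) and (3.5) there are at most $8N^{-\gamma/4}|\Xi||B|$ of them.

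Next consider those with $|I\cap B_x|<\sigma|I|$. For fixed $x$, a minimal subfamily of their arcs with the same union covers each point at most twice. So the union contains at most $2\sigma|B|$ points of $B_x$. By (i) there are at most $\sigma|\Xi||B|$ such records.

Every other record has $\Omega(\sigma^2|I|^2)$ pairs $u,u'\in B_x$ such that $y,u,u',z$ are distinct and occur in this order along $I$. For such a pair write

$$u=ay+bu'+L,\qquad u'=a'z+b'u+L',\qquad L,L'\in\Gamma,\quad a,b,a',b'>0.$$

By general position $L,L'\ne0$. Let $[\cdot,\cdot]$ be the determinant in the plane. The identity $[y,u'][u,z]=[y,u][u',z]+[y,z][u,u']$ shows that $bb'<1$. Since $h(y)=h(z)=0$,

$$L(h)+bL'(h)=(1-bb')h(u)\ge0.$$

Suppose $L(h)\ge0$. The function $h'$ of the record at $x$ with partner $u$ satisfies $L(h')=-ah'(y)-bh'(u')\le0$, so $L$ splits $x$. Otherwise $L'(h)>0$, and $L'$ splits $x$ in the same way.

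The functional $L$ depends only on $(y,u,u')$, and $L'$ only on $(z,u',u)$. For arcs with $r\le|I|<2r$ there are $O(|B|r^2)$ such triples. A triple and $x$ determine the record, by (i). By (3.9), the number of records with such arcs is $O(\beta\sigma^{-2}|\Xi||B|)$. We sum this over the $O(\log N)$ dyadic values of $r$.

The three counts add up to a negligible fraction of $|\Xi||B|$, contradicting (3.8). □

Call a pair of points *$\gamma$-heavy* if it lies in at least $N^{k-1-\gamma}$ facets of $\mathrm C(Q)$. By (F1), each point belongs to $O(N^\gamma)$ such pairs.

**Theorem 3.2 (Structure):** *For every $\gamma>0$ there is $\delta=\delta(k,\mu,\gamma)>0$ with the following property. If $Q\subset\mathbf R^{2k}$ consists of $N$ integer points in general position with coordinates bounded by $N^\mu$, then all but $O(N^{k-\delta})$ facets of $\mathrm C(Q)$ are unions of $k$ disjoint $\gamma$-heavy pairs.*

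(Proof) We may assume $\gamma\le1/4$. For each vertex $z$, apply (F4) to its vertex figure. By Hall's theorem, we can choose an element $y(z,S)$ of every $k$-set $S$ in the link of $z$ so that each $(k-1)$-set arises at most $k+1$ times as $S\setminus\{y(z,S)\}$.

Take the sets $S(F)$ of Lemma 2.3. For each $z\in F\setminus S(F)$ form the record with $y=y(z,S(F))$, with $x=S(F)\setminus\{y\}$ in a fixed order, and with $h$ the supporting function of $F$. For fixed $x$, a point occurs at most $k$ times as $y$ and at most $k+1$ times as $z$. So the records split into $O(1)$ families satisfying (i). By Lemma 3.1, only $O(N^{k-\delta})$ records have a pair of partners that is not heavy.

In every other facet, each of the $k$ points of $F\setminus S(F)$ forms a heavy pair with a point of $S(F)$. These pairs are disjoint unless $F$ contains a path of two heavy pairs. There are $O(N^{1+2\gamma})$ such paths, each lying in $O(N^{k-2})$ facets. □

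The algorithm also needs a statement about edges a few steps apart. Given $\ell$, call two distinct labels *close* on a polygon if their edges are at most $\ell$ steps apart. A pair is *linked at* a $(k-1)$-set $x$ if it is close on some polygon $\Pi\supseteq x$. It is *frequent* if it is linked at $N^{k-1-\gamma}$ or more sets $x$.

**Lemma 3.3:** *For every $\gamma\in(0,1)$ there are $\gamma'\in(0,\gamma/2)$ and $\delta>0$ such that, for $Q$ as in (2.1) and $\ell=\lceil N^{\gamma'}\rceil$,*

(1) *every $\gamma'$-heavy pair is frequent,*

(2) *there are $O(N^{k-\delta})$ triples $(\Pi,y,z)$ in which the polygon $\Pi$ is a union of $k-1$ $\gamma'$-heavy pairs and $\{y,z\}$ is close on $\Pi$ but not frequent.*

(Proof) Let $\delta_1\le1$ be given by Lemma 3.1, and put $\gamma'=\min\{\gamma,\delta_1\}/(4k)$. Lemma 2.3, applied to the link of a $\gamma'$-heavy pair, gives $N^{k-1-\gamma'}-O(N^{k-2})$ sets $x$ lying in a facet together with the pair. This proves (1).

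There are $O(N^{(k-1)(1+\gamma')})$ polygons in (2). On one of them, each close pair determines the angle swept by the outer normals between its two edges. Each direction lies in $O(\ell^2)$ such angles, so only $O(\ell^2)$ of them are at least $\pi$.

For any other close pair, the lines of the two edges meet in a point $v$. If $v$ violates a constraint, the outer normal of that constraint in the plane of $\Pi$ lies in the angle of the pair. Hence for all but $O(\ell^2N^{1-\delta_1})$ close pairs on $\Pi$, the function $h(q)=1-q^{\mathsf T}v$ satisfies (iii). Choosing one point from each heavy pair of $\Pi$ as $x$ gives a record.

A given $x$ comes from $O(N^{(k-1)\gamma'})$ polygons. So the records with infrequent pairs split into $O(\ell N^{(k-1)\gamma'})$ families satisfying (i), and hence (ii). By Lemma 3.1 the total number of triples is $O(\ell^2N^{k+(k-1)\gamma'-\delta_1})=O(N^{k-\delta_1/2})$. □

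Erickson conjectured that a 4-polytope with $N$ vertices cannot have $\Omega(N^2)$ nonsimplicial facets. Nevo, Santos and Wilson [14] obtain $\Omega(N^2)$ for spheres and $\Omega(N^{3/2})$ for polytopes. Theorem 3.2 proves the conjecture for polytopes with polynomially bounded integer coordinates.

**Corollary 3.4:** *A 4-polytope with $N$ integer vertices with coordinates bounded by $N^\mu$ has $O(N^{2-\delta})$ nonsimplicial facets, where $\delta=\delta(\mu)>0$.*

(Proof) Perturb the vertices by $\epsilon(i,i^2,i^3,i^4)$ as in Lemma 2.2. The combinatorial type stays the same as $\epsilon\to0$.

Let $F$ be a nonsimplicial facet. A generic point of $F$ lies in the limit of a perturbed facet, which is therefore a tetrahedron in $F$. One of its triangles meets the relative interior of $F$. The perturbed facet across this triangle has limiting hyperplane $\operatorname{aff}F$, so its vertices also belong to $F$.

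Either one of these two tetrahedra is an exception in Theorem 3.2 with $\gamma=1/4$, or their five vertices contain one of the $O(N^{3/2})$ paths of two heavy pairs. Three vertices of a 4-polytope lie in at most two facets, and the bound follows. □

## 4. An Algorithm for Maximizing over the Vertices

Let $\gamma>0$ be a small constant depending on $k$. Take $\gamma'$ and $\ell$ from Lemma 3.3 and put $\Delta=N^{3\gamma}$.

The algorithm constructs a graph $E$ on $Q$ with degrees at most $\Delta$. A vertex of $P$ is *regular* if the subgraph of $E$ induced on its $2k$ points is exactly a perfect matching. An *$E$-polygon* is a polygon that is a union of $k-1$ edges of $E$. Each regular vertex lies on exactly $k$ $E$-polygons. The lowest or highest vertex of a face, and hence a neighbor of a vertex, is found by $O(1)$ queries (F6).

Let $b_0,b_1$ be consecutive labels of an $E$-polygon $\Pi$. A *jump* predicts further labels as follows. Intersect the line of $\Pi\cup\{b_i\}$ with the constraints of $b_{i-1}$ and of the $E$-neighbors of $b_i$. One end of the resulting segment is given by $b_{i-1}$, and $b_{i+1}$ is the point giving the other end. The jump stops after $\ell$ steps, or on reaching a label that is not an $E$-neighbor of $b_1$, or when the rule is undefined.

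**A Jumping Algorithm**

**Input:** $Q$ as in (2.1) and a convex quadratic function $\varphi$.

**Output:** A vertex of $P$ maximizing $\varphi$, and the number of vertices of $P$.

**Step 0:** Draw $\lceil3N^\gamma\ln N\rceil$ random $(k-1)$-sets $x\subset Q$. Find the pairs linked at each $x$ by traversing the face $x$ and walking $\ell$ steps from each of its vertices along its polygons. Let $E_0$ be the graph of all these pairs. Call a point *dropped* if its degree in $E_0$ exceeds $\Delta$. Delete all edges at dropped points to obtain $E$.

**Step 1:** Compute the lowest and highest vertices of every nonempty face given by one point, by a path of two edges of $E$, or by $k-1$ disjoint edges of $E$. Call them *seeds*. From the irregular seeds, search the subgraph of irregular vertices of $P$. *Mark* the seeds and the irregular vertices found.

**Step 2:** On each $E$-polygon, sort the marked vertices cyclically. Go from each marked vertex to the next by repeated jumps, truncating at the label of the edge that enters the next marked vertex. For each jump, note how many vertices were passed and which of them is best.

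**Step 3:** Return the best of the marked and noted vertices. The number of vertices is the number of irregular ones plus $1/k$ times the total number of regular ones on the $E$-polygons. (End)

We verify the algorithm in three lemmas. The first adapts an idea from Seidel's shelling algorithm [15].

**Lemma 4.1:** *For any $E$, Step 1 finds all irregular vertices, and the output is correct.*

(Proof) Consider a component of the subgraph of irregular vertices. If one of its vertices contains a path of two edges of $E$, then all vertices of the face given by this path are in the component. One of them is a seed.

Otherwise let $w$ be the lowest vertex of the component. The graph $E$ induces on $w$ a matching with at most $k-1$ edges. If $w$ has at most one lower neighbor, it is the lowest vertex of a facet of $P$, and so a seed. Suppose it has two or more. Each of them is regular, so the $2k-1$ points it shares with $w$ contain $k-1$ disjoint edges of $E$. Thus the matching on $w$ has exactly $k-1$ edges, and every lower neighbor contains them. Then $w$ is the highest vertex of an $E$-polygon, again a seed.

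Between consecutive marked vertices of $\Pi$, every vertex $\Pi\cup\{b_i,b_{i+1}\}$ is therefore regular, which forces $\{b_i,b_{i+1}\}\in E$. By induction, the jumps predict the true labels up to the truncation. So every vertex is accounted for. □

**Lemma 4.2:** *After preprocessing in time $N\Delta^{O(1)}$, a truncated jump, including its count and its best vertex, takes time $O(\log N)$. The exponent of $\Delta$ depends only on $k$.*

(Proof) Fix $b_1$, and regard the coordinates of $b_0$ and of the points of $\Pi$ as variables. Otherwise the jump involves only the $O(\Delta^2)$ points within distance two of $b_1$ in $E$. By Cramer's rule, all its decisions and all comparisons of values of $\varphi$ are determined by the signs of $\Delta^{O(1)}$ polynomials of bounded degree. Apply (F7). With each sign vector store the predicted labels, a dictionary of their first positions, and the labels of the best vertex of every prefix. □

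We now fix $\gamma$ so small that this preprocessing time, the number $O((N\Delta)^{k-1}+N\Delta^2)$ of faces tried in Step 1, and $N^{k-1}\Delta^2$ are all $O(N^{k-1/2})$.

**Lemma 4.3:** *For some $\delta>0$, the algorithm stops within time $O(N^{k-\delta})$ with probability $1-o(1)$.*

(Proof) A random $x$ lies in $O(N)$ vertices on average. So the expected number of queries in Step 0 and the expected size of $E_0$ are $O(\ell N^{1+\gamma}\log N)$. A frequent pair is missed with probability at most $N^{-3}$. Thus, with probability $1-o(1)$, both quantities are at most $N^{1+2\gamma}$ and $E_0$ contains every frequent pair. Assume this. Then at most $2N^{1-\gamma}$ points are dropped.

Call a vertex *exceptional* if it is not a union of $k$ $\gamma'$-heavy pairs, or contains a dropped point, or contains a path of two edges of $E$. By Theorem 3.2 and (F1), there are $O(N^{k-\delta_0})$ such vertices for some $\delta_0>0$. By Lemma 3.3 (1), every other vertex is regular and its matching consists of $\gamma'$-heavy pairs. This bounds the number of queries in Step 1.

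The number of truncated jumps is at most a constant times the number of marked vertices. There are $O(N^k/\ell)$ jumps of full length. Any other jump starts at $b_1$ and ends at a close label $b$ with $\{b_1,b\}\notin E$. Then its first vertex is exceptional, or $b$ is dropped, or $(\Pi,b_1,b)$ is counted in Lemma 3.3 (2). The second case occurs $O(\ell N^{k-\gamma})$ times.

After decreasing $\delta_0$, there are thus $O(N^{k-\delta_0})$ queries and jumps in all. With $m=N^{k-\delta_0}$ in (F6), a query costs $N^{\delta_0/k}\log^{O(1)}N$. The total time is $O(N^{k-\delta_0/3})$. □

We restart the algorithm whenever it exceeds this time bound. Together with Lemmas 2.2 and 4.1, this proves Theorem 2.1.

## 5. Applications

**Theorem 5.1:** *Let $n\ge3$ be odd and fixed, and let all data be integers of absolute value at most $N^\mu$. For some $\delta=\delta(n,\mu)>0$, the following can be computed exactly in expected time $O(N^{(n+1)/2-\delta})$, with lengths given by their squares and directions up to positive scaling:*

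(1) *an optimal solution of (1.1) for $Q,R\subset\mathbf R^n$ with $|Q|+|R|=N$, whether or not the polytopes overlap,*

(2) *the width of $N$ points in $\mathbf R^n$,*

(3) *a largest ball that contains none of $N$ given points in its interior and has its center in a full-dimensional polytope given by $O(N)$ inequalities.*

(Proof) For (1), consider

$$P=\{(d,\alpha)\in\mathbf R^{n+1}\mid d^{\mathsf T}q\ge\alpha-1\ \ (q\in Q),\quad d^{\mathsf T}r\le\alpha\ \ (r\in R)\}. \tag{5.1}$$

The point $(0,1/2)$ is interior, and the projection of $P$ to the $d$-space is $\{d\mid g(d)\ge-1\}$. Let $g^*$ be the optimal value of (1.1).

The set $P$ is unbounded exactly when $g^*\ge0$. This case is recognized and solved in linear time by linear and convex quadratic programming in fixed dimension [13]. If $g^*<0$, the maximum of $\|d\|$ over $P$ is $-1/g^*$, and a maximizer gives an optimal direction. Apply Theorem 2.1 with $2k=n+1$.

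For (2), take $R=Q$. Then $-g(d)$ is the width in direction $d$.

For (3), maximize $\|c\|^2-s$ subject to the constraints on the center $c$ and to $2q^{\mathsf T}c-\|q\|^2\le s\le s_0$ for all given points $q$, where $s_0=N^{O(1)}$ is large. For fixed $c$ the maximum is $\min_q\|c-q\|^2$, so Theorem 2.1 applies again. □

For $n=3$, parts (1) and (2) are weaker than [2] and [3], while (3) is subquadratic and allows the center to range over the convex hull of the points. In even dimension $n\ge4$, Theorem 2.1 applied to the polar polytope gives the distance from an interior integer point to the boundary of $\mathrm C(Q)$ in expected time $O(N^{n/2-\delta})$, for the same kind of data.

The constant $\delta$ is very small and depends on $\mu$, and we make no claim of practical efficiency. The proof of Lemma 3.1 needs the bound on the coordinates to compare volumes and to count dyadic ranges. Arbitrary real coordinates, and two large polytopes in even dimension, are not covered by our results.

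## References

[1] Adiprasito, K.: Combinatorial Lefschetz theorems beyond positivity. arXiv:1812.10454 (2018).

[2] Agarwal, P. K., Guibas, L. J., Har-Peled, S., Rabinovitch, A. and Sharir, M.: Penetration depth of two convex polytopes in 3D. *Nordic Journal of Computing*, Vol. 7 (2000), 227–240.

[3] Agarwal, P. K. and Sharir, M.: Efficient randomized algorithms for some geometric optimization problems. *Discrete & Computational Geometry*, Vol. 16 (1996), 317–337.

[4] Arya, S., da Fonseca, G. D. and Mount, D. M.: Approximate convex intersection detection with applications to width and Minkowski sums. arXiv:1807.00484 (2018).

[5] Chazelle, B.: An optimal convex hull algorithm in any fixed dimension. *Discrete & Computational Geometry*, Vol. 10 (1993), 377–409.

[6] Chazelle, B.: Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, Vol. 9 (1993), 145–158.

[7] Clarkson, K. L. and Shor, P. W.: Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, Vol. 4 (1989), 387–421.

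[8] Fujishige, S. and Zhan, P.: A dual algorithm for finding a nearest pair of points in two polytopes. *Journal of the Operations Research Society of Japan*, Vol. 35, No. 4 (1992).

[9] Kalai, G.: Algebraic shifting. *Advanced Studies in Pure Mathematics*, Vol. 33 (2002), 121–163.

[10] Matoušek, J.: Linear optimization queries. *Journal of Algorithms*, Vol. 14 (1993), 432–448.

[11] Matoušek, J.: *Lectures on Discrete Geometry* (Springer, New York, 2002).

[12] Matoušek, J.: *Using the Borsuk–Ulam Theorem* (Springer, Berlin, 2003).

[13] Megiddo, N.: Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, Vol. 31 (1984), 114–127.

[14] Nevo, E., Santos, F. and Wilson, S.: Many triangulated odd-dimensional spheres. *Mathematische Annalen*, Vol. 364 (2016), 737–762.

[15] Seidel, R.: Constructing higher-dimensional convex hulls at logarithmic cost per face. In: *Proceedings of the 18th ACM Symposium on Theory of Computing*, 1986, pp. 404–413.

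[16] Wolff, T.: An improved bound for Kakeya type maximal functions. *Revista Matemática Iberoamericana*, Vol. 11 (1995), 651–674.

[17] Yao, A. C. and Yao, F. F.: A general approach to $d$-dimensional geometric queries. In: *Proceedings of the 17th ACM Symposium on Theory of Computing*, 1985, pp. 163–168.

[18] Euclidean minimum spanning trees in three dimensions in near-linear time. arXiv:2612.39536 (2026).
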